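# Decentralized SGD and Average-direction SAM Agree Because Two Moments Match

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2023) showed that the averaged model of decentralized stochastic gradient descent (D-SGD) takes, in expectation and up to a cubic residual, a step of average-direction sharpness-aware minimization (SAM). We give a short proof of their theorem. The mean D-SGD step is exactly a gradient step perturbed by the deviation of a random worker. That deviation has the same mean and covariance as the Gaussian perturbation of SAM, so no quadratic polynomial distinguishes the two in expectation, and one Taylor inequality gives the residual. A few more lines control the Gaussian tail, which the original proof leaves untreated. The result covers every doubly stochastic gossip matrix and requires neither convexity nor a global bound on any derivative. Examples show that the integrability conditions we make explicit cannot be dropped.

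## 1 Introduction

In decentralized training, each worker keeps its own model and averages it with those of its neighbors (Lian et al., 2017). The local models therefore disagree, and convergence analyses usually count this disagreement as an error. Zhu et al. (2023, Theorem 1) found that it also regularizes. To leading order, the averaged model descends a Gaussian smoothing of the loss, whose covariance is that of the local models. This smoothed loss is the objective of an average-direction variant (Wen et al., 2023) of SAM (Foret et al., 2021).

Their proof expands the mini-batch gradients, rewrites a third-derivative tensor as the gradient of a trace, and converts that trace into a Gaussian average through a second expansion. There is a **gap** between the simplicity of the statement and this computation. Our **goal** is a proof in which no Taylor coefficient has to be computed. It rests on one observation:

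> *A random worker and the SAM perturbation have the same first two moments.*

Our contributions are as follows.

- We prove the equivalence (Theorem 1) from one exact identity and one Taylor inequality. These two steps replace the whole original argument.
- We justify integrating a local Taylor bound against a Gaussian, using one elementary inequality between densities. This keeps the theorem valid for **non-convex and non-$\beta$-smooth** losses.
- We make the meaning of the residual precise. As the workers contract toward their average, the theorem holds for every $C^4$ loss for which its terms are defined. A constant that is uniform over configurations needs a further condition, and without one the uniform statement is false (Proposition 3).

## 2 Related work

**D-SGD and sharpness.** The theorem, and the view of worker deviations as SAM perturbations, are due to Zhu et al. (2023). Theirs is the only earlier proof we know. Zhu et al. (2026, Proposition D.3) restate the result assuming globally bounded derivatives of orders one to four. Wang and Johansson (2026) build on it to design an algorithm that maintains disagreement. For local SGD, Yuan and Ma (2020) and Glasgow et al. (2022) use third-order smoothness to compare the average of the local gradients with the gradient at the average. That comparison is one order below the one needed here.

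**Moment matching and Gaussian integrals.** Our tools are classical. Exchanging a random variable for a Gaussian with the same two moments is the basic step in the proof of the central limit theorem by Lindeberg (1922). The same principle underlies the unscented transform (Julier and Uhlmann, 2004). Controlling a Gaussian integral by one of larger variance is standard for the heat equation (see, e.g., Watson, 1994), and the growth condition in Corollary 2 is that of Tychonoff (1935). Our contribution is to reduce the theorem to these ideas. The proofs invoke no result from these papers.

## 3 Preliminaries

**Basic notations.** The loss is $L:\mathbb R^d\to\mathbb R$. Vectors carry the Euclidean norm, and matrices and higher derivatives carry the operator norm. The expectation of a random vector $X$ *exists* if $\mathbb E\|X\|<\infty$.

**Decentralized stochastic gradient descent (D-SGD).** Given a doubly stochastic matrix $P\in\mathbb R^{m\times m}$ and a learning rate $\eta>0$, worker $j$ performs the update

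$$
w_j(t+1)=\sum_{k=1}^m P_{jk}\,w_k(t)-\eta\,g_j(t),
\qquad
\mathbb E_{\mu(t)}[g_j(t)]=\nabla L(w_j(t)).
\tag{1}
$$

Here $g_j(t)$ is a mini-batch gradient, and $\mathbb E_{\mu(t)}$ averages over the batches of step $t$, given the past. All workers have the same expected loss. This is also the setting of the original proof, which uses a common expected Hessian and third derivative for all workers. Section 5 treats unequal losses.

**Configurations.** Fix $t$. We call $(w_1(t),\dots,w_m(t))$ a *configuration* and attach to it

$$
w=w_a(t)=\frac1m\sum_{j=1}^m w_j(t),\qquad
\delta_j=w_j(t)-w,\qquad
\Xi=\frac1m\sum_{j=1}^m\delta_j\delta_j^\top,\qquad
\epsilon\sim\mathcal N(0,\Xi).
$$

The matrix $\Xi$ may be singular. Its trace is the *consensus distance*.

**Average-direction SAM.** The *SAM gradient* of a configuration is $\mathbb E[\nabla L(w+\epsilon)]$.

## 4 Theoretical results

We state the equivalence, prove it in full, and then examine its hypotheses.

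### 4.1 Equivalence of D-SGD and average-direction SAM

Zhu et al. (2023) write the residual with an $\mathcal O(\cdot)$ whose range of uniformity is not specified. We prove their formula under three readings.

**Theorem 1 (D-SGD as SAM).** *Let $L\in C^4(\mathbb R^d)$. In each case below, the SAM gradient exists and*

$$
\mathbb E_{\mu(t)}[w_a(t+1)]=w-\eta\,\mathbb E[\nabla L(w+\epsilon)]+\eta\Delta,
\qquad
\|\Delta\|\le C\Big(\mathbb E\|\epsilon\|^3+\frac1m\sum_{j=1}^m\|\delta_j\|^3\Big).
\tag{2}
$$

**(a) Toward consensus.** *Take any configuration $(w+u_j)_j$, with $\sum_j u_j=0$, whose SAM gradient exists. Then (2) holds for all its contractions $(w+su_j)_j$, $0<s\le1$, with $C$ independent of $s$.*

**(b) Uniformly near consensus.** *Let $W\subset\mathbb R^d$ be bounded and let $\rho>0$. Suppose that $\mathbb E\|\nabla L(w+\epsilon)\|\le K$ for all configurations with $w\in W$ and $\operatorname{Tr}\Xi=\rho^2$. Then (2) holds whenever $w\in W$ and $\max_j\|\delta_j\|\le\rho$, with $C$ depending only on $L,W,\rho,K$.*

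**(c) Globally.** *If $\|\nabla^4L\|\le M$ everywhere, then (2) holds for all configurations, with $C=M/6$.*

*The constant never depends on $P$, $\eta$, $t$ or the batch sizes.*

**Strength of the statement.** Part (a) assumes only that $L\in C^4$ and that the formula makes sense. Part (b) applies to every $C^4$ loss whose gradient grows at most like $e^{a\|x\|^2}$ for some $a$ (Corollary 2). Part (c) contains the setting of Zhu et al. (2026).

**Asymptotic equivalence.** We have $\mathbb E\|\epsilon\|^4=(\operatorname{Tr}\Xi)^2+2\operatorname{Tr}(\Xi^2)\le3(\operatorname{Tr}\Xi)^2$. The Cauchy–Schwarz and Jensen inequalities then give

$$
\mathbb E\|\epsilon\|^3\le\sqrt3\,(\operatorname{Tr}\Xi)^{3/2}\le\frac{\sqrt3}{m}\sum_{j=1}^m\|\delta_j\|^3 .
$$

Thus the two descent directions differ only at third order in the disagreement.

### 4.2 Proof and idea

**(1) Pick a worker at random.** Let $\delta=\delta_J$, with $J$ uniform on $\{1,\dots,m\}$. The columns of $P$ sum to one, so averaging Equation (1) over $j$ gives

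$$
\mathbb E_{\mu(t)}[w_a(t+1)]=w-\eta\,\mathbb E[\nabla L(w+\delta)].
$$

**(2) Exchange the worker for the Gaussian.** Write $\nabla L(w+x)=q(x)+r(x)$, where $q$ is the Taylor polynomial of degree two at $x=0$. Both $\delta$ and $\epsilon$ have mean zero and covariance $\Xi$, so $\mathbb E\,q(\delta)=\mathbb E\,q(\epsilon)$. Hence, once $r(\epsilon)$ is known to be integrable, the SAM gradient exists and

$$
\Delta=\mathbb E\,r(\epsilon)-\mathbb E\,r(\delta).
$$

Let $R\ge\max_j\|\delta_j\|$, and let $M$ bound $\|\nabla^4L\|$ on the ball of radius $R$ about $w$. Taylor's inequality gives $\|r(x)\|\le\frac M6\|x\|^3$ for $\|x\|\le R$. Therefore

$$
\mathbb E\|r(\epsilon)\|+\mathbb E\|r(\delta)\|
\le\frac M6\big(\mathbb E\|\epsilon\|^3+\mathbb E\|\delta\|^3\big)
+\underbrace{\mathbb E\big[\|r(\epsilon)\|\,\mathbf 1_{\|\epsilon\|>R}\big]}_{\text{tail}}.
\tag{3}
$$

Taking $R=\infty$ proves (c).

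**(3) Rescale the tail.** If $\Xi=0$, then $\Delta=0$. Otherwise write $\operatorname{Tr}\Xi=s^2\rho^2$ with $0<s\le1$, where in case (a) we set $\rho^2=\frac1m\sum_j\|u_j\|^2$. Take $R=\rho\sqrt{d+3}$, enlarged in case (a) to be at least $\max_j\|u_j\|$.

Put $A=\Xi^{1/2}/s$, so that $\|A\|\le\rho$, and realize $\epsilon=A(sZ)$ with $Z\sim\mathcal N(0,I_d)$. Since $s^{-2}-1\ge\log s^{-2}$, the density of $sZ$ divided by that of $Z$ is

$$
s^{-d}\,e^{-(s^{-2}-1)\|z\|^2/2}\le s^{\|z\|^2-d}.
$$

Where $\|Az\|>R$ we have $\|z\|^2>d+3$, so this ratio is at most $s^3$. Consequently

$$
\text{tail}\le s^3\,\mathbb E\|r(AZ)\|=s^3\,\mathbb E\|r(\epsilon/s)\|.
$$

By Jensen's inequality, $s^3\rho^3=(\mathbb E\|\delta\|^2)^{3/2}\le\mathbb E\|\delta\|^3$. So Equation (3) yields Equation (2) with

$$
C=\frac M6+\frac{\mathbb E\|\nabla L(w+\epsilon/s)\|+\mathbb E\|q(\epsilon/s)\|}{\rho^3}.
$$

Here $\epsilon/s$ is the Gaussian of the configuration $(w+\delta_j/s)_j$, whose consensus distance is $\rho^2$. In (a) this is the starting configuration, so $C$ is finite and independent of $s$. In (b) the first expectation is at most $K$. The other terms are bounded too, because $\mathbb E\|\epsilon/s\|^2=\rho^2$ and the derivatives of $L$ up to order four are bounded on bounded sets. ∎

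> **High-level intuition.** D-SGD already performs average-direction SAM, with the workers as its perturbations. Replacing them by a Gaussian of equal covariance affects only the part of the gradient that is not quadratic.

**Comparison with the original proof.** The argument of Zhu et al. (2023, Appendix C.2) has six stages:

1. Separate a gradient diversity term from the update.
2. Expand it in mini-batch Hessians and third-derivative tensors, and take expectations.
3. Identify the result, coordinate by coordinate, with the gradient of $\frac12\operatorname{Tr}(\nabla^2L\,\Xi)$.
4. Express that trace as the mean of a Gaussian quadratic form.
5. Expand the loss itself to relate this form to $\mathbb E[L(w+\epsilon)]-L(w)$.
6. Differentiate this second expansion.

Steps (1) and (2) above replace all six. They use no higher derivative of a mini-batch loss and never evaluate the quadratic term. They also avoid differentiating a remainder, which would require an estimate of its own. Step (3) has no counterpart in the original, where the cubic remainder bound is applied on the whole support of the Gaussian. If that bound is granted, our proof ends at Equation (3).

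### 4.3 The role of the hypotheses

A mild growth condition is enough for the uniform statement.

**Corollary 2 (Uniform equivalence).** *Let $L\in C^4(\mathbb R^d)$ satisfy $\|\nabla L(x)\|\le b\,e^{a\|x\|^2}$ for some $a,b>0$. Then Theorem 1(b) applies to every bounded $W$, with $\rho^2=1/(8a)$ and a constant independent of $m$.*

This includes all gradients of polynomial growth. Examples are the squared and cross-entropy losses of feedforward networks with tanh, softplus or GELU activations on a finite data set. The proof is in Appendix A.1.

**Proposition 3 (Limits of the equivalence).** *Each of the following occurs for a nonnegative $C^\infty$ loss.*

1. *The SAM gradient exists for no configuration with $\Xi\ne0$.*
2. *With $m=2$ and $w=0$, the SAM gradient exists for every configuration, but $\Delta$ is unbounded in every neighborhood of consensus.*
3. *Along the contractions of a configuration, $\|\Delta\|$ is a positive multiple of $s^3$.*

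So existence must be assumed in (a), the bound $K$ in (b) cannot be weakened to mere existence, and the exponent three is optimal. The proof is in Appendix A.2.

## 5 Discussion and Broader Impact

**Question 1: Is the Gaussian essential?**

No. Steps (1) and (2) apply to any centered perturbation with covariance $\Xi$ and finite third moment. The Gaussian density enters only in the tail estimate.

**Question 2: What changes when the workers have different losses?**

Suppose that $\mathbb E_{\mu(t)}[g_j(t)]=\nabla L_j(w_j(t))$, with $L_j\in C^4$ and $L=\frac1m\sum_jL_j$. Step (1), and hence Equation (2), gains exactly the term

$$
-\frac\eta m\sum_{j=1}^m(\nabla L_j-\nabla L)(w+\delta_j).
$$

If the $L_j$ share their second and third derivatives at $w$, as in the original proof, Taylor's inequality absorbs this term into the residual. In general it is of first order. For $L_1(x)=x^2$, $L_2(x)=0$ and workers at $s$ and $-s$, it equals $-\eta s$.

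**Future work: Compare trajectories.**

Like the original theorem, Theorem 1 concerns the mean of a single step. A comparison over many steps must also control the gradient noise and the evolution of $\Xi$.

## 6 Conclusion

The equivalence of D-SGD and average-direction SAM found by Zhu et al. (2023) follows from the agreement of two moments. One Taylor inequality gives the cubic residual, and one comparison of Gaussian densities removes the need for global derivative bounds.

## Appendix A: Proof

Theorem 1 does not depend on this appendix.

### A.1 Proof of Corollary 2

Let $\lambda_1,\dots,\lambda_d\ge0$ be the eigenvalues of $\Xi$, with $\sum_i\lambda_i=\rho^2=1/(8a)$. Since $\prod_i(1-x_i)\ge1-\sum_ix_i$ for $x_i\in[0,1]$,

$$
\mathbb E\,e^{2a\|\epsilon\|^2}=\prod_{i=1}^d(1-4a\lambda_i)^{-1/2}\le(1-4a\rho^2)^{-1/2}=\sqrt2 .
$$

Because $\|w+\epsilon\|^2\le2\|w\|^2+2\|\epsilon\|^2$, the hypothesis of Theorem 1(b) holds with $K=\sqrt2\,b\sup_{w\in W}e^{2a\|w\|^2}$. ∎

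### A.2 Proof of Proposition 3

**(1) Non-existence.** Take $d=1$ and $L(x)=e^{x^4}$. Then $|L'(x)|=4|x|^3e^{x^4}$ is not integrable against any Gaussian of positive variance.

**(2) Non-uniformity.** Take $d=2$ and $L(x,y)=e^{x^4}\psi(y)$, where $\psi\ge0$ is smooth, supported in $[1,2]$ and not identically zero. Two workers with average zero lie at $\pm v$ for some $v=(v_1,v_2)$. Thus $\epsilon=\gamma v$ with $\gamma\sim\mathcal N(0,1)$. The continuous function $\gamma\mapsto\nabla L(\gamma v)$ vanishes unless $\gamma v_2\in[1,2]$. It therefore has compact support, and the SAM gradient exists.

Now let $v=(\tau,\tau^2)$ with $0<\tau<1$. The gradient vanishes at both workers, so $\Delta=\mathbb E[\nabla L(\gamma v)]$. After the substitution $y=\tau^2\gamma$, its first coordinate is

$$
\frac{4}{\sqrt{2\pi}\,\tau^5}\int_1^2y^3\psi(y)\exp\Big(\frac{y^4-y^2/2}{\tau^4}\Big)\,dy
\;\ge\;
\frac{4\,e^{1/(2\tau^4)}}{\sqrt{2\pi}\,\tau^5}\int_1^2\psi(y)\,dy .
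$$

This tends to infinity as $\tau\to0$.

**(3) Optimality of the exponent.** Take $d=1$, $L(x)=x^4/4$, and three workers at $2s,-s,-s$. Then $w=0$ and the SAM gradient is $\mathbb E[\epsilon^3]=0$. The mean worker gradient is $(8s^3-s^3-s^3)/3=2s^3$. Hence $\Delta=-2s^3$. ∎
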